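# The price of coherence in estimating the correlation matrix of an elliptical factor copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegkamp and Zhao estimate the copula correlation matrix of a factor model by off-diagonal least squares with a nuclear norm penalty. Their oracle inequality, like later guarantees for related programs, requires incoherent factor loadings. We determine the worst-case rate without this requirement. The same estimator, with the same tuning parameter, satisfies an oracle inequality for arbitrary loadings in which each strong factor pays the logarithm of its signal-to-noise ratio. The logarithm is absent for one factor. From two factors on, no choice of tuning parameter removes it. Constraining the low-rank component to be positive semidefinite, as in minimum trace factor analysis, replaces the logarithm by a power of the sample size. Finally, a penalty that averages nuclear norms over cuts satisfies a sharp oracle inequality with neither a logarithm nor a condition on the loadings.

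## 1. Introduction

### 1.1. Background

Let $X^1,\dots,X^n\in\mathbb R^d$ be independent copies of a vector with continuous marginals and an elliptical copula with correlation matrix $\Sigma$. Write $T$ and $\widehat T$ for the population and empirical Kendall's tau matrices. Then $\Sigma=\sin(\frac\pi2T)$ entrywise, which suggests the plug-in estimator $\widehat\Sigma=\sin(\frac\pi2\widehat T)$. We denote its error by $E=\widehat\Sigma-\Sigma$.

For even $n$ and $0<\alpha<1/2$, put $f^2=\frac{16}{3}d\log(2d/\alpha)/n$ and
$$
\nu=\pi\sqrt{\|\widehat T\|_2f^2+\tfrac14f^4}+\Big(\frac\pi2+\frac{3\pi^2}{16}\Big)f^2,\qquad
\bar\nu=\pi\max\big\{\sqrt{\|T\|_2}\,f,\ f^2\big\}+\Big(\pi+\frac{3\pi^2}{16}\Big)f^2 .
$$
Wegkamp and Zhao [17, Theorem 2.2] proved that
$$
\mathbb P\{\|E\|_2\le\nu\le\bar\nu\}\ge1-2\alpha. \tag{1.1}
$$

In the factor model, $\Sigma=\Theta^*+V^*$, where $\Theta^*$ is positive semidefinite and nearly of low rank, and $V^*$ is diagonal and nonnegative. Let $A_o$ denote the matrix $A$ with its diagonal set to zero. The *refined estimator* of [17] is
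$$
\widetilde\Sigma_\mu=I+\widetilde\Theta_o,\qquad
\widetilde\Theta\in\arg\min_\Theta\Big\{\tfrac12\|\Theta_o-\widehat\Sigma_o\|_F^2+\mu\|\Theta\|_*\Big\}. \tag{1.2}
$$
This is the Soft-Impute program [12] with the diagonal treated as missing.

Let $\gamma_r$ be the largest diagonal entry of the projector onto the $r$ leading eigenvectors of $\Theta^*$. For $\mu=6\nu$, Theorem 3.2 of [17] gives, on the event in (1.1),
$$
\|\widetilde\Sigma_\mu-\Sigma\|_F^2\le\min_{r:\ \gamma_r\le1/9}\Big\{\sum_{j>r}\lambda_j^2(\Theta^*)+288\,r\bar\nu^2\Big\}. \tag{1.3}
$$
If the leading eigenvector is supported on eight variables, for example, only $r=0$ is allowed, and (1.3) does not even give consistency.

Incoherence conditions of this kind run through the literature. Minimum trace factor analysis recovers a noiseless decomposition when the coherence is below $1/2$, and can fail above it [15]. The guarantees for its penalized version [11] and for heteroskedastic PCA [18, 21] also assume small coherence. The spikiness constraint of [1] avoids this assumption but leaves an error term that does not vanish with the noise. The polynomial-time approximations of [14] likewise carry an additive error proportional to the size of the input.

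### 1.2. Proposed research

Incoherence serves to identify $\Theta^*$. The target in (1.3), however, is $\Sigma$, which is always identified. We therefore ask: *how well does the refined estimator estimate $\Sigma$ when the loadings are arbitrary?*

Section 2 gives an oracle inequality without any condition on the loadings and shows that its order is exact. Section 3 shows that the answer is sensitive to small changes in the penalty. For $r$ factors of bounded strength, with $n/d$ and $d/r$ larger than an absolute constant, the worst-case squared Frobenius risks under the best tuning are as follows.

| Penalty | Risk |
|---|---|
| Trace, with $\Theta\succeq0$ | $\asymp\frac dn\min\{r\sqrt{n/d},\ d\}$ |
| Nuclear norm, as in (1.2), with $r\ge2$ | $\asymp\frac dn\min\{r\log(n/d),\ d\}$ |
| Nuclear norm averaged over cuts | $\lesssim\frac dn\,r$ |

To our knowledge, these are the first fast rates for (1.2) that hold for all loadings, and the first lower bounds that separate these programs.

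### 1.3. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. A matrix is *hollow* if it is symmetric with zero diagonal; $E$ is hollow. From now on, scalar functions act on symmetric matrices through their eigenvalues. In particular, $\operatorname{Sgn}(M)$ is the matrix sign of an invertible symmetric $M$.

The off-diagonal part of the minimizer in (1.2) is unique, and by symmetrization we take $\widetilde\Theta$ symmetric. Throughout, $d\ge2$ and $n$ is even. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2. Analysis of the refined estimator without incoherence

### 2.1. Bounding $\|\widetilde\Sigma_\mu-\Sigma\|_F$

For symmetric $\Theta$ with eigenvalues $\lambda_j$, define
$$
\Psi_\mu(\Theta)=\sum_{|\lambda_j|\le\mu}\lambda_j^2+\mu^2\sum_{|\lambda_j|>\mu}\Big(1+2\log\frac{|\lambda_j|}{\mu}\Big).
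$$
This quantity is nondecreasing in $\mu$ and does not involve the eigenvectors.

**Theorem 2.1.** *If $\mu>0$ and $\|E\|_2\le\mu/6$, then*
$$
\|\widetilde\Sigma_\mu-\Sigma\|_F^2\le2.2\,\Psi_\mu(\Theta^*), \tag{2.1}
$$
$$
\operatorname{rank}(\widetilde\Theta)\le3.2\,\frac{\Psi_\mu(\Theta^*)}{\mu^2},\qquad
\sum_i\min\big\{(\widetilde\Theta_{ii}-\Theta^*_{ii})^2,\ \mu^2\big\}\le3\,\Psi_\mu(\Theta^*). \tag{2.2}
$$
*Moreover, for every symmetric $\Theta$,*
$$
\|\widetilde\Sigma_\mu-\Sigma\|_F\le\|\Theta_o-\Sigma_o\|_F+1.5\,\Psi_\mu(\Theta)^{1/2}. \tag{2.3}
$$

*Proof.* See Section 4. ∎

The theorem is deterministic, so it applies to any symmetric pilot estimator with unit diagonal. For Kendall's tau it gives the following.

**Corollary 2.2.** *Let $\mu=6\nu$, $\bar\mu=6\bar\nu$ and $r^*=\operatorname{rank}(\Theta^*)$. With probability at least $1-2\alpha$,*
$$
\|\widetilde\Sigma_\mu-\Sigma\|_F^2\le2.2\,\Psi_{\bar\mu}(\Theta^*)\le2.2\,r^*\bar\mu^2(1+\log n).
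$$

*Proof.* Combine (1.1) and (2.1). For the last step, [17, Theorem 2.3] gives $\|\Theta^*\|_2\le\|\Sigma\|_2\le\frac\pi2\|T\|_2$. Since $\|T\|_2\le d$, we get $\|\Theta^*\|_2/\bar\mu\le\sqrt d/(12f)\le\sqrt n$. ∎

Thus the procedure of [17] needs no modification. By (2.2), it also selects $O(r^*\log n)$ factors. It estimates all but $O(r^*\log n)$ diagonal entries of $\Theta^*$ to within $\mu$, even when $\Theta^*$ is not identifiable.

### 2.2. Necessity of the logarithm

A single factor pays no logarithm.

**Theorem 2.3.** *If $\operatorname{rank}(\Theta^*)=1$, $\mu>0$ and $\|E\|_2\le\mu/6$, then $\|\widetilde\Sigma_\mu-\Sigma\|_F^2\le7\mu^2$.*

*Proof.* See Section 7.2. ∎

Two factors behave differently, because of the following construction.

**Theorem 2.4.** *For every $k\ge1$ there are symmetric $2k\times2k$ matrices $L$ and $M$ such that:*

1. *$L\succeq0$, $\operatorname{rank}(L)\le2$ and $\|L\|_2\le1/2$;*
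2. *$M_o=L_o$, and every eigenvalue of $M$ has modulus at least $1600^{-k}$;*
3. *$\operatorname{Sgn}(M)$ is hollow.*

*Proof.* See Section 5. ∎

By the third property, $\|M+D\|_*\ge\langle\operatorname{Sgn}(M),M+D\rangle=\|M\|_*$ for all diagonal $D$. So a positive semidefinite matrix of rank two can have a minimum nuclear norm completion of *full* rank. The eigenvalues of our $M$ decay geometrically, and the penalty shrinks each one that lies above the noise level.

To state the statistical consequence, let
$$
\mathcal M_r=\{I+\Theta_o:\ \Theta\succeq0,\ \operatorname{rank}(\Theta)\le r,\ \|\Theta\|_2\le1/2\}.
$$
These factor models have $V^*\succeq I/2$ and $I/2\preceq\Sigma\preceq3I/2$. For a family of estimators $(\Sigma'_\mu)_{\mu>0}$, define, under the Gaussian copula,
$$
\mathcal R(\Sigma')=\sup_{\Sigma\in\mathcal M_r}\mathbb E\inf_{\mu>0}\|\Sigma'_\mu-\Sigma\|_F^2 .
$$
Here the tuning parameter may depend on both the data and the true $\Sigma$.

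**Theorem 2.5.** *There is an absolute constant $C_0$ such that, for $r\ge2$, $d\ge C_0r$ and $n\ge C_0d$,*
$$
\mathcal R(\widetilde\Sigma)\asymp\frac dn\min\Big\{r\log\frac nd,\ d\Big\}.
$$

*Proof.* See Section 6. ∎

The constant in our lower bound is very small. The theorem determines the order of the risk, but does not suggest a large loss at ordinary sample sizes.

## 3. Estimation with two other penalties

### 3.1. Imposing positive semidefiniteness

Since $\Theta^*\succeq0$, it is tempting to add this constraint to (1.2). The result is the relaxed minimum trace factor analysis of Li and Shkolnik [11]:
$$
\widetilde\Sigma^{\rm tr}_\mu=I+\widetilde\Theta^{\rm tr}_o,\qquad
\widetilde\Theta^{\rm tr}\in\arg\min_{\Theta\succeq0}\Big\{\tfrac12\|\Theta_o-\widehat\Sigma_o\|_F^2+\mu\operatorname{tr}\Theta\Big\}. \tag{3.1}
$$

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for $r\ge1$, $d\ge C_0r$ and $n\ge C_0d$,*
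$$
\mathcal R(\widetilde\Sigma^{\rm tr})\asymp\min\Big\{r\sqrt{\frac dn},\ \frac{d^2}n\Big\}.
$$

*Proof.* See Section 6. ∎

For one factor and $C_0d\le n\le d^3$, a constraint that the true parameter satisfies raises the risk from $O(d/n)$ to order $\sqrt{d/n}$. Our example uses unbalanced loadings, the classical obstruction to exact recovery by minimum trace [11, 15]. What is new is that they also spoil estimation of $\Sigma$, at every value of $\mu$. Slow rates at every tuning are known in sparse regression for specially constructed designs [20].

### 3.2. Averaging the nuclear norm over cuts

Fix a finite family of matrices $S=\operatorname{diag}(s_1,\dots,s_d)$ with $s_i=\pm1$, such that $\operatorname{avg}_S s_is_j=0$ for $i\ne j$. The rows of a Sylvester–Hadamard matrix, truncated to $d$ entries, give such a family with fewer than $2d$ members. The map $\mathcal C_SY=\frac12(Y-SYS)$ keeps the entries with $s_i\ne s_j$ and sets the others to zero. Define
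$$
Q(Y)=2\operatorname{avg}_S\|\mathcal C_SY\|_*,\qquad
\widetilde\Sigma^{\rm cut}_\mu=I+\arg\min_{Y\text{ hollow}}\Big\{\tfrac12\|Y-\widehat\Sigma_o\|_F^2+\mu Q(Y)\Big\}.
$$
This is a semidefinite program of polynomial size.

**Theorem 3.2.** *If $\|E\|_2\le\mu$, then for every symmetric $\Theta$,*
$$
\|\widetilde\Sigma^{\rm cut}_\mu-\Sigma\|_F^2\le\|\Theta_o-\Sigma_o\|_F^2+16\operatorname{rank}(\Theta)\,\mu^2 .
$$
*In particular, for $\mu=\nu$, with probability at least $1-2\alpha$,*
$$
\|\widetilde\Sigma^{\rm cut}_\mu-\Sigma\|_F^2\le\min_{0\le r\le d}\Big\{\sum_{j>r}\lambda_j^2(\Theta^*)+16\,r\bar\nu^2\Big\}. \tag{3.2}
$$

*Proof.* See Section 7.1. ∎

Compared with (1.3), inequality (3.2) keeps the leading constant one, drops the restriction on $\gamma_r$, and replaces $288$ by $16$. Together with Lemma 6.1, the theorem gives $\mathcal R(\widetilde\Sigma^{\rm cut})\lesssim rd/n$ for $n\ge d$. The estimator need not itself be a low-rank plus diagonal matrix.

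The change of penalty is small. Program (1.2) penalizes a hollow $Y$ by $N(Y)=\min\{\|\Theta\|_*:\Theta_o=Y\}$, and the triangle inequality gives $N\le Q\le2N$. Averaging over cuts is the classical decoupling device [4]. In the diagonal plus low-rank problem, random partitions appear in the analysis of [14], and off-diagonal blocks are used in [6] to bound the number of factors from below. We have not seen the average used as a penalty.

## 4. Proof of Theorem 2.1

### 4.1. Preliminaries

For either (1.2) or (3.1), let $W$ be the residual, that is, $\widehat\Sigma$ minus the estimator. Put $H=W-E$, so that the loss is $\|H\|_F^2$. Let
$$
\mathcal K_\mu=\{W'\text{ hollow}:\|W'\|_2\le\mu\},\qquad
\mathcal K^{\rm tr}_\mu=\{W'\text{ hollow}:W'\preceq\mu I\}.
$$
Optimality in (1.2) means that $W\in\mathcal K_\mu$ and $\langle W,\widetilde\Theta\rangle=\mu\|\widetilde\Theta\|_*$. In (3.1) it means that $W\in\mathcal K^{\rm tr}_\mu$ and $\langle W,\widetilde\Theta^{\rm tr}\rangle=\mu\operatorname{tr}\widetilde\Theta^{\rm tr}$.

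In both cases, $\langle\widehat\Sigma_o-W,W'-W\rangle\le0$ for every $W'$ in the corresponding set. Hence $W$ is the Frobenius projection of $\widehat\Sigma_o=\Theta^*_o+E$ onto that set, and
$$
\langle\Theta^*,W'-W\rangle\le\langle H,W'-W\rangle. \tag{4.1}
$$

Let $h(x)=\max\{-1,\min\{x,1\}\}$. The next lemma takes the place of the certificate construction in [17]. Its logarithm is the one familiar from Anderson's orthogonality catastrophe [2, 7, 8]. We need a bound that is uniform in the unperturbed matrix.

**Lemma 4.1.** *For all symmetric $A$ and $L$, we have $\|h(A+L)-h(A)\|_F^2\le2\Psi_1(L)$.*

*Proof.* We first check that
$$
|h(x)-h(y)|\sqrt{2+x^2+y^2}\le2|x-y|. \tag{4.2}
$$
By symmetry, assume $x\ge|y|$. The cases $x\le1$ and $y\ge1$ are immediate. If $y\le-1$, then $2+x^2+y^2\le(x-y)^2$. If $|y|<1<x$, the square root is at most $2+(x-1)$, so the left side is at most $2(1-y)+2(x-1)$. This proves (4.2).

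Put $g_t(x)=t/(x-\mathrm it)$. Substituting $s=t^2$ and using the arithmetic–geometric mean inequality,
$$
\int_1^\infty|g_t(x)-g_t(y)|^2\frac{dt}t=\frac{(x-y)^2}2\int_1^\infty\frac{ds}{(s+x^2)(s+y^2)}\ge\frac{(x-y)^2}{2+x^2+y^2}.
$$
Let $(a_j,u_j)$ and $(b_l,v_l)$ be orthonormal eigenpairs of $A$ and $A+L$. Any complex function $g$ satisfies
$$
\|g(A+L)-g(A)\|_F^2=\sum_{j,l}|g(b_l)-g(a_j)|^2(u_j^Tv_l)^2 .
$$
Together with (4.2), this gives
$$
\|h(A+L)-h(A)\|_F^2\le4\int_1^\infty\|g_t(A+L)-g_t(A)\|_F^2\frac{dt}t .
$$

The difference in the integrand equals $-t(A+L-\mathrm itI)^{-1}L(A-\mathrm itI)^{-1}$. Its $j$th singular value is therefore at most $\sigma_j(L)/t$. It is also at most $1$, because $|g_t(x)-\mathrm i/2|=1/2$ for real $x$. Finally,
$$
\sum_j\int_1^\infty\min\{1,\sigma_j^2(L)/t^2\}\frac{dt}t=\tfrac12\Psi_1(L).\qquad∎
$$

### 4.2. Recovery bound

We use only that $\widehat\Sigma_o=\Theta_o^*+E$ with $\Theta^*$ symmetric, so we may rescale to $\mu=1$.

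By optimality, $Wv=\operatorname{sgn}(\lambda)v$ whenever $\widetilde\Theta v=\lambda v$ with $\lambda\neq0$. Also, $W$ is a contraction on the kernel of $\widetilde\Theta$. Hence
$$
W=h(\widetilde\Theta+W)=h(\Theta^*+E+D),
$$
where $D$ is the diagonal part of $\widetilde\Theta-\Theta^*$. Lemma 4.1 gives
$$
\delta:=\|W-h(E+D)\|_F\le\sqrt{2\Psi_1(\Theta^*)}. \tag{4.3}
$$

Let $J=\{i:|D_{ii}|>5/6\}$ and $x=\|h(D)\|_F$, so that $|J|\le\frac{36}{25}x^2$. Write $E=E'+B$, where $E'$ is $E$ with the rows and columns in $J$ set to zero. Then
$$
\|B\|_F^2\le2|J|\,\|E\|_2^2\le\tfrac2{25}x^2,\qquad\text{so}\qquad\tfrac12\|B\|_F\le x/7 .
$$
The matrix $E'+D$ is block diagonal. Its block on $J$ is diagonal, and its block on $J^c$ has norm at most one. Thus $h(E'+D)=E'+h(D)$.

On symmetric matrices, $h$ is the projection onto the unit ball of the operator norm. So $2h-\mathrm{id}$ is nonexpansive, and
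$$
\|h(E+D)-E'-h(D)-B/2\|_F\le\tfrac12\|B\|_F .
$$
It follows that $\|H+B/2-h(D)\|_F\le\delta+x/7$. Here $H+B/2$ is hollow and $h(D)$ is diagonal. With $y=\|H+B/2\|_F$, we obtain
$$
\sqrt{x^2+y^2}\le\delta+x/7 .
$$
This gives $x\le\frac76\delta$. Since $7x+24y\le25\sqrt{x^2+y^2}$, it also gives
$$
\|H\|_F\le y+x/7\le\tfrac{25}{24}\delta .
$$

By (4.3), we have proved (2.1) and the second part of (2.2). Each unit vector $v$ in the range of $\widetilde\Theta$ has $\|Hv\|\ge5/6$. So $\operatorname{rank}(\widetilde\Theta)\le\frac{36}{25}\|H\|_F^2$, which proves the first part.

For (2.3), apply (2.1) with $\Theta$ in place of $\Theta^*$ and the same $E$. Because projection onto $\mathcal K_\mu$ is nonexpansive, this substitution moves $W$ by at most $\|\Theta_o-\Sigma_o\|_F$. ∎

## 5. Proof of Theorem 2.4

We first construct an indefinite example from a complex symmetric matrix of rank one. A Möbius transformation then makes it positive semidefinite.

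### 5.1. A family of graded matrices

Let $q=1/40$, $a_j=q^{2(j-1)}$ and $A=\operatorname{diag}(a_1,\dots,a_k)$. For $\theta\in[0,\pi]^k$, set
$$
t_j=\tfrac12e^{\mathrm i\theta_j},\qquad\omega_j=t_1\cdots t_{j-1},\qquad z_j^2=(t_j-1)a_j\omega_j,
$$
with $\omega_1=1$. The last expression never vanishes, so $z\in\mathbb C^k$ can be chosen continuous in $\theta$.

Apply Gaussian elimination to $Z=A+zz^T$. After $j-1$ steps, the Schur complement is $A+\omega_j^{-1}zz^T$ restricted to the indices $\ge j$. Indeed, the next pivot is then $a_j+z_j^2/\omega_j=t_ja_j$, and
$$
\omega_j^{-1}-\omega_j^{-2}z_j^2/(t_ja_j)=\omega_{j+1}^{-1}.
$$
Hence $Z=X\operatorname{diag}(t_ja_j)X^T$, where $X$ is unit lower triangular and
$$
|X_{lj}|=\Big|\frac{z_lz_j}{\omega_jt_ja_j}\Big|\le3q^{l-j}\qquad(l>j).
$$
Summing over subdiagonals gives $\|X-I\|_2\le3q/(1-q)=1/13$.

For a complex symmetric $Z'$, let $\rho(Z')$ be the real symmetric $2k\times2k$ matrix of the quadratic form $v\mapsto\operatorname{Re}(v^TZ'v)$, in the coordinates $(\operatorname{Re}v,\operatorname{Im}v)$. Put
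$$
M_0=\rho(Z),\qquad D_0=\rho(A)=A\oplus(-A),\qquad\Lambda=\rho(\operatorname{diag}(t_ja_j)).
$$
These matrices have the following properties.

**(a)** $M_0=D_0+B\Gamma B^T$, with $\Gamma=\operatorname{diag}(1,-1)$ and $B$ of size $2k\times2$. This holds because $\operatorname{Re}[(z^Tv)^2]=(\operatorname{Re}z^Tv)^2-(\operatorname{Im}z^Tv)^2$.

**(b)** $\Lambda$ is a direct sum of $2\times2$ blocks on the index pairs $\{j,k+j\}$. The $j$th block has eigenvalues $\pm a_j/2$, and $\operatorname{Sgn}(\Lambda)_{jj}=\cos\theta_j$.

**(c)** $M_0=Y\Lambda Y^T$, where $Y^T$ is the real matrix of $v\mapsto X^Tv$. In particular $\|Y-I\|_2\le1/13$, so the eigenvalues of $M_0$ have moduli in $[0.4a_k,\ 0.6]$.

**(d)** $\operatorname{Sgn}(M_0)_{k+j,k+j}=-\operatorname{Sgn}(M_0)_{jj}$. Indeed, multiplication by $\mathrm i$ is an orthogonal map that exchanges these two coordinate axes and reverses the sign of the quadratic form.

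### 5.2. Choosing the phases

We compare $\operatorname{Sgn}(M_0)$ with $\operatorname{Sgn}(\Lambda)$ by a relative perturbation argument in the spirit of [5].

Let $\Lambda e=\lambda e$ with $\|e\|=1$, and put $x=Y^{-T}e$ and $y=Ye$. Then
$$
M_0x=\lambda y,\qquad\|x-e\|\le\tfrac1{12},\qquad\|y-e\|\le\tfrac1{13}.
$$
Let $P$ project onto the eigenvectors of $M_0$ whose eigenvalues have sign opposite to $\lambda$. Along each of them, the coordinates of $x$ and $y$ have a nonpositive product. Therefore $\|Py\|\le\|y-x\|$, and $\|Pe\|\le\frac2{13}+\frac1{12}<\frac14$. This gives
$$
\|(\operatorname{Sgn}(M_0)-\operatorname{Sgn}(\Lambda))e\|=2\|Pe\|<\tfrac12 .
$$
By (b), each coordinate vector is a combination of two orthonormal eigenvectors of $\Lambda$. Hence
$$
|\operatorname{Sgn}(M_0)_{jj}-\cos\theta_j|<1/\sqrt2\qquad(1\le j\le k).
$$

The continuous function $\theta\mapsto\operatorname{Sgn}(M_0)_{jj}$ is thus positive on the face $\theta_j=0$ and negative on the face $\theta_j=\pi$. The Poincaré–Miranda theorem [10] states that $k$ continuous functions on a $k$-dimensional cube with this sign pattern have a common zero. Fix such a $\theta$. By (d), $\operatorname{Sgn}(M_0)$ is hollow.

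### 5.3. Obtaining a positive semidefinite matrix

Let $c=4/5$, so that $\lambda_{\max}(M_0)<c<\lambda_{\max}(D_0)=1$. Define
$$
\varphi(x)=\frac{x}{16(c-x)},\qquad M=\varphi(M_0),\qquad L=\varphi(M_0)-\varphi(D_0).
$$
Then $M_o=L_o$ and $\operatorname{Sgn}(M)=\operatorname{Sgn}(M_0)$. By (c), the eigenvalues of $M$ have modulus at least $a_k/56\ge1600^{-k}$. Also $\|L\|_2\le\frac3{16}+\frac5{16}=\frac12$.

Put $G=(cI-D_0)^{-1}$. By (a), the block matrix
$$
\begin{pmatrix}G^{-1}&B\\B^T&\Gamma\end{pmatrix}
$$
is congruent both to $(cI-M_0)\oplus\Gamma$ and to $G^{-1}\oplus(\Gamma-B^TGB)$. The former is nonsingular with exactly one negative eigenvalue. Since $G^{-1}$ already has a negative eigenvalue, $\Gamma-B^TGB$ is positive definite. The Woodbury identity now gives
$$
L=\frac c{16}\big[(cI-M_0)^{-1}-G\big]=\frac c{16}\,GB(\Gamma-B^TGB)^{-1}B^TG .
$$
This matrix is positive semidefinite and has rank at most two. ∎

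## 6. Proofs of Theorems 2.5 and 3.1

Write $\varepsilon=\sqrt{d/n}$. The probabilistic input is the following lemma, proved in Appendix A.

**Lemma 6.1.** *Let $n\ge d\ge4$ and $\Sigma=I+\Theta_o^*\in\mathcal M_r$. Under the Gaussian copula, $\mathbb E\|E\|_2^2\lesssim\varepsilon^2$. Suppose further that $\Theta^*$ is supported on $J\times J$, where $m=|J|\le d/2$. Then, for an absolute constant $K\ge1$, with probability at least $1/K$,*
$$
\|E\|_2\le K\varepsilon,\qquad\|E_{JJ}\|_F\le Km/\sqrt n,\qquad\|E\|_F^2\ge d\varepsilon^2/K. \tag{6.1}
$$

### 6.1. Upper bounds

For both programs, $\mu I-W$ is positive semidefinite with diagonal entries $\mu$. So $W\to0$ as $\mu\to0$, and both risks are at most $\sup_\Sigma\mathbb E\|E\|_F^2\lesssim d\varepsilon^2$.

For (1.2), take $\mu=6\max\{\|E\|_2,\varepsilon\}$. By (2.1), the loss is at most $2.2\,r\mu^2(1+\log(n/d))$.

For (3.1), take $\mu=\max\{\|E\|_2,\varepsilon\}$ and $W'=E$ in (4.1). This gives
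$$
\|H\|_F^2\le\langle\Theta^*,W-E\rangle\le2\mu\operatorname{tr}\Theta^*\le r\mu.
$$
Taking expectations proves both upper bounds.

### 6.2. Preliminaries for the lower bounds

In each example below, $\Theta^*$ is supported on $J\times J$ with $m=|J|\le d/2$. It suffices to bound the loss from below on the event (6.1), simultaneously for all $\mu$. Set $\kappa=1/(4K^2)$ and $K_1=1+2K/\kappa$.

Suppose first that $\mu\le\kappa\varepsilon$. Let $P$ project onto the positive eigenspace of $E$. Since $\operatorname{tr}E=0$,
$$
\langle E,P\rangle=\tfrac12\|E\|_*\ge\frac{\|E\|_F^2}{2\|E\|_2}\ge2\kappa d\varepsilon .
$$
For both programs $\langle W,P\rangle\le\mu d$. Hence $\|H\|_F^2\ge\kappa^2d\varepsilon^2$, which is enough for both theorems.

From now on, let $\mu\ge\kappa\varepsilon$. Let $U$ be a hollow $m\times m$ matrix with $\|U\|_F\ge\sqrt m$. Assume $\|U\|_2\le1$ in the case of (1.2), and $U\preceq I$ in the case of (3.1). Then $W'=\mu U\oplus W_{J^cJ^c}$ is admissible in (4.1).

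Let $\mathcal P$ keep the entries with at least one index in $J$. We have $W'-W=\mathcal P(W'-E)-\mathcal PH$, and
$$
\|\mathcal P(W'-E)\|_F\le\mu\|U\|_F+\sqrt{2m}\,\|E\|_2\le K_1\mu\|U\|_F .
$$
Thus (4.1) yields
$$
\langle\Theta^*_{JJ},\ \mu U-W_{JJ}\rangle\le K_1\mu\,\|U\|_F\|H\|_F . \tag{6.2}
$$

### 6.3. Lower bound for the refined estimator

Let $c_1=(\kappa/(2K))^2$ and
$$
k=\Big\lfloor\min\Big\{\frac{\log(1/\varepsilon)}{\log1600},\ \frac{c_1d}r\Big\}\Big\rfloor .
$$
For large $C_0$ we have $k\ge1$. Let $\Theta^*_{JJ}$ and $M'$ be direct sums of $\lfloor r/2\rfloor$ copies of the matrices $L$ and $M$ from Theorem 2.4. Then $m\le c_1d$ and $m\asymp\min\{r\log(n/d),d\}$.

Take $U=\operatorname{Sgn}(M')$, so that $\|U\|_F=\sqrt m$. The orthonormal eigenpairs $(\lambda_l,v_l)$ of $M'$ satisfy $|\lambda_l|\ge\varepsilon$. Since $\mu U-W_{JJ}$ is hollow and $\|W\|_2\le\mu$,
$$
\langle\Theta^*_{JJ},\mu U-W_{JJ}\rangle=\sum_l|\lambda_l|\big(\mu-\operatorname{sgn}(\lambda_l)v_l^TW_{JJ}v_l\big)\ge\varepsilon\big(\mu m-\langle U,W_{JJ}\rangle\big).
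$$
The choice of $c_1$ ensures that $\|E_{JJ}\|_F\le\mu\sqrt m/2$.

If $\|H\|_F\le\mu\sqrt m/4$, the last display is at least $\varepsilon\mu m/4$. Then (6.2) gives $\|H\|_F\ge\varepsilon\sqrt m/(4K_1)$. Otherwise $\|H\|_F\ge\kappa\varepsilon\sqrt m/4$. In both cases $\|H\|_F^2\gtrsim m\varepsilon^2$, which proves Theorem 2.5. ∎

### 6.4. Lower bound under the semidefinite constraint

Let $p=\lfloor\min\{\varepsilon^{-1/2},d/(4r)\}\rfloor$. For large $C_0$ we have $p\ge2K_1$. In $\mathbb R^{p+1}$, put
$$
w=(0,1,\dots,1)^T,\qquad u=\frac{2p\,e_1+w}{4p},\qquad s=e_1-w .
$$
Then $\|u\|^2\le5/16$ and $s^Tu=1/4$. Let $\Theta^*_{JJ}$ and $U$ be direct sums of $r$ copies of $uu^T$ and $I-ss^T$. We have $m=r(p+1)\le d/2$ and $m\le\|U\|_F^2\le2rp^2$.

Let $W_l$ and $H_l$ be the corresponding diagonal blocks of $W$ and $H$, and put $C_l=\mu I-W_l\succeq0$. Then
$$
e_1^TC_le_1=\mu,\qquad w^TC_lw\le p(K_1\mu+\|H_l\|_F).
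$$
We apply $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ in the seminorm defined by $C_l$. This gives
$$
\langle uu^T,\mu(I-ss^T)-W_l\rangle=u^TC_lu-\frac\mu{16}\ge\frac{p^2\mu-w^TC_lw}{16p^2}\ge\frac\mu{32}-\frac{\|H_l\|_F}{16p}.
$$
Summing over $l$ and using (6.2),
$$
\frac{r\mu}{32}\le\Big(\frac{\sqrt r}{16p}+K_1\mu p\sqrt{2r}\Big)\|H\|_F .
$$
Therefore $\|H\|_F\gtrsim\sqrt r\min\{p\mu,1/p\}\gtrsim\sqrt r\,p\varepsilon$. It follows that
$$
\|H\|_F^2\gtrsim\min\{r\varepsilon,\ d^2\varepsilon^2/r\}\ge\min\{r\varepsilon,\ d\varepsilon^2\},
$$
which proves Theorem 3.1. ∎

## 7. Proofs of Theorems 3.2 and 2.3

Each pair $i\neq j$ is separated by exactly half of the cuts. So $E=2\operatorname{avg}_S\mathcal C_SE$. For the same reason, the Cauchy–Schwarz inequality, applied entrywise, gives
$$
\|2\operatorname{avg}_SY_S\|_F^2\le2\operatorname{avg}_S\|Y_S\|_F^2\qquad\text{whenever }Y_S=\mathcal C_SY_S\text{ for all }S. \tag{7.1}
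$$

### 7.1. Proof of Theorem 3.2

We use the primal-dual certificate inequality of [17, 19], whose short proof we recall. Let $\widehat Y=\widetilde\Sigma^{\rm cut}_\mu-I$, and let $G$ be a subgradient of $\mu Q$ at $\Theta_o$ in the space of hollow matrices. Monotonicity of the subdifferential gives $\langle\Sigma_o+E-\widehat Y-G,\widehat Y-\Theta_o\rangle\ge0$. Hence
$$
2\langle\widehat Y-\Sigma_o,\widehat Y-\Theta_o\rangle\le\|G-E\|_F^2+\|\widehat Y-\Theta_o\|_F^2,
$$
which rearranges to
$$
\|\widehat Y-\Sigma_o\|_F^2\le\|\Theta_o-\Sigma_o\|_F^2+\|G-E\|_F^2. \tag{7.2}
$$

We construct $G$ one cut at a time. Let $A$ and $B$ be the two sides of $S$. Let $\Theta_{AB}=U\Lambda V^T$ be a reduced singular value decomposition, of rank $\ell\le r=\operatorname{rank}(\Theta)$. Since $\|E_{AB}\|_2\le\mu$, the matrix
$$
g=\mu UV^T+(I-UU^T)E_{AB}(I-VV^T)
$$
is a subgradient of $\mu\|\cdot\|_*$ at $\Theta_{AB}$. With $F=U^TE_{AB}V$,
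$$
\|g-E_{AB}\|_F^2=2\ell\mu^2-\|F+\mu I\|_F^2+\|U^TE_{AB}\|_F^2+\|E_{AB}V\|_F^2\le4r\mu^2 .
$$

Let $G_S$ have blocks $g$ and $g^T$ across the cut and zeros elsewhere. Because $\|\mathcal C_SY\|_*=2\|Y_{AB}\|_*$ for symmetric $Y$, the matrix $G=2\operatorname{avg}_SG_S$ is a subgradient of $\mu Q$ at $\Theta_o$. By (7.1),
$$
\|G-E\|_F^2\le2\operatorname{avg}_S\|G_S-\mathcal C_SE\|_F^2\le16r\mu^2 .
$$
With (7.2), this proves the first claim. For (3.2), let $\Theta$ be the best rank-$r$ approximation of $\Theta^*$ and use (1.1). ∎

### 7.2. Proof of Theorem 2.3

Write $\Theta^*=\lambda uu^T$ with $\|u\|=1$. We first find a subspace $\mathcal V$ of dimension at most three, and symmetric matrices $M$ and $U$ with ranges in $\mathcal V$, such that
$$
M_o=\Theta^*_o,\qquad U\text{ is hollow},\qquad\|U\|_2\le1,\qquad\langle U,M\rangle=\|M\|_* .
$$

*Case 1: $u_i^2\ge1/2$ for some $i$.* Up to sign, $u=ae_i+bv$ with $a\ge b\ge0$ and a unit vector $v\perp e_i$. Take $\mathcal V=\operatorname{span}(e_i,v)$ and
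$$
U=e_iv^T+ve_i^T,\qquad M=\lambda\big(uu^T+(b^2-a^2)e_ie_i^T\big).
$$
The eigenvalues of $M$ on $\mathcal V$ are $\lambda(b^2\pm ab)$. So $\|M\|_*=2\lambda ab=\langle U,M\rangle$.

*Case 2: $u_i^2<1/2$ for all $i$.* Let $j$ be the first index with $\sum_{i\le j}u_i^2\ge1/2$. The groups $\{i<j\}$, $\{j\}$ and $\{i>j\}$ carry squared norms $p_1,p_2,p_3\in(0,1/2]$. Let $v_1,v_2,v_3$ be the normalized restrictions of $u$ to these groups, and let $\mathcal V$ be their span. Take
$$
M=\Theta^*,\qquad U=\sum_{l\ne l'}\frac{p_l+p_{l'}-1/2}{\sqrt{p_lp_{l'}}}\,v_lv_{l'}^T .
$$
In the basis $(v_l)$, the matrix $U$ is nonnegative and fixes the positive vector $(\sqrt{p_l})$. So $Uu=u$, and $\|U\|_2=1$ by the Perron–Frobenius theorem.

In either case, let $P_S$ project onto the orthogonal complement of $\mathcal V+S\mathcal V$. This projector commutes with $S$, and its kernel has dimension at most six. Put
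$$
Z=2\operatorname{avg}_SP_S(\mathcal C_SE)P_S .
$$
Each summand is supported across its cut. Hence $Z$ is hollow. It also vanishes on $\mathcal V$ and satisfies $\|Z\|_2\le2\|E\|_2\le\mu$. By (7.1),
$$
\|Z-E\|_F^2\le24\|E\|_2^2\le\tfrac23\mu^2.
$$

Thus $W'=\mu U+Z$ belongs to $\mathcal K_\mu$, and
$$
\langle\Theta^*,W'-W\rangle=\mu\|M\|_*-\langle M,W\rangle\ge0.
$$
By (4.1), $\langle H,W'-E-H\rangle\ge0$. We conclude that
$$
\|H\|_F\le\|W'-E\|_F\le\big(\sqrt3+\sqrt{2/3}\big)\mu<\sqrt7\,\mu.\qquad∎
$$

## Appendix A: Proof of Lemma 6.1

The operator norm bound is essentially known [3, 13]. We derive the second-moment form using the argument of Barber and Kolar [3].

The vector $\xi=\operatorname{sgn}(X^1-X^2)$ is distributed as $\operatorname{sgn}(Y+Y')$, where $Y\sim N(0,\Sigma-I/2)$ and $Y'\sim N(0,I/2)$ are independent. Given $Y$, the coordinates of $\xi$ are independent and bounded. For a unit vector $v$, the conditional mean $\mathbb E[v^T\xi\mid Y]$ is a centered $2$-Lipschitz function of $Y$, and $\operatorname{Cov}(Y)\preceq I$. Hoeffding's lemma and Gaussian concentration show that $\xi$ is sub-Gaussian with an absolute constant.

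Let $T'$ be the average of $n/2$ independent copies of $\xi\xi^T$. By [16, Remark 5.40], there are absolute constants $C,c>0$ such that, with probability at least $1-2e^{-ct^2}$,
$$
\|T'-T\|_2\le\max\{\delta,\delta^2\},\qquad\delta=C(\sqrt d+t)/\sqrt n.
$$
Hence $\mathbb E\|T'-T\|_2^4\lesssim\varepsilon^4$. The matrix $\widehat T$ is an average of matrices distributed as $T'$ [9], so Jensen's inequality gives the same bound for $\widehat T$. By [17, Theorem 2.2],
$$
\|E\|_2\le\pi\|\widehat T-T\|_2+\tfrac{\pi^2}8\|\widehat T-T\|_2^2 .
$$
This proves $\mathbb E\|E\|_2^2\lesssim\varepsilon^2$.

Next, Hoeffding's inequality [9] states that $\mathbb P\{|\widehat T_{ij}-T_{ij}|\ge t\}\le2e^{-nt^2/4}$. It gives $\mathbb E\|E_{JJ}\|_F^2\lesssim m^2/n$ and $\mathbb E(\widehat T_{ij}-T_{ij})^4\lesssim n^{-2}$.

For distinct $i,j\notin J$, the two coordinates are independent. Therefore
$$
\mathbb E\widehat T_{ij}^2=\frac{2(2n+5)}{9n(n-1)}\ge\frac4{9n},\qquad|E_{ij}|=\big|\sin(\tfrac\pi2\widehat T_{ij})\big|\ge|\widehat T_{ij}| .
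$$
The sum $R$ of these $\widehat T_{ij}^2$ satisfies $\mathbb ER\gtrsim d^2/n$ and, by Cauchy–Schwarz, $\mathbb ER^2\lesssim d^4/n^2$. By the Paley–Zygmund inequality, $\|E\|_F^2\ge R\gtrsim d\varepsilon^2$ with probability at least an absolute constant $p_0>0$. For large $K$, Markov's inequality shows that the first two bounds in (6.1) fail with total probability at most $p_0/2$. Enlarging $K$ completes the proof. ∎
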